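\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The Price of a Static Concurrency Limit in\\ State-dependent Limited Processor Sharing Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A processor sharing server whose speed depends on its occupancy can be protected by a limit on the number of jobs in service. Gupta and Zhang gave heavy-traffic methods for choosing either a static limit or one that varies with the workload. We ask how much the static limit can lose, in mean number of jobs.

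We first determine the worst case in their diffusion control problem, for job sizes with squared coefficient of variation $c_s^2\ge 1$. If the drift function is concave, which corresponds to a log-concave service rate curve, the best static limit is within a factor $e/2\approx1.36$ of the best dynamic policy. No smaller constant holds for all $c_s^2\ge1$. For unimodal drift functions the worst factor is asymptotic to $c_s^2/(8\ln c_s^2)$ as $c_s^2\to\infty$, and for arbitrary continuous ones it is exactly $(c_s^2+5)/2$. For every unimodal drift function, a limit that is switched on at a single workload threshold comes within a factor $18$.

We then turn to the queue itself, with renewal arrivals and general job sizes, both of finite variance. For concave nonincreasing drift functions, no size-blind non-preemptive admission rule improves on the best static cost by more than a factor $e$ in heavy traffic. This bound does not assume state space collapse.
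\end{abstract}

\section{Introduction}

Take a database server that runs several transactions at once and keeps the others waiting. Running more of them protects short transactions from long ones. Beyond some point, however, they compete for memory and the throughput falls. The administrator's usual remedy is a single number, the \emph{concurrency limit}. A more ambitious remedy is a controller that moves the limit as the backlog changes.

Gupta and Zhang \cite{GZ} model such a server as a \emph{state-dependent limited processor sharing} (Sd-LPS) queue, in which $n$ jobs in service share a total speed $\mu(n)$. They derive a heavy-traffic formula for the mean number of jobs under a static limit, and a diffusion control problem for finding a dynamic one. One of their test cases has
\[
\mu(n)=1.25-n^2/150,
\]
Poisson arrivals of rate $0.9$, and job sizes with mean $1$ and squared coefficient of variation (SCV) $c_s^2=19$. The optimal dynamic policy keeps $14.24$ jobs in the system on average \cite[Table 1]{GZ}. Their static formula \cite[eq.~(13)]{GZ}, evaluated at the limit $3$, gives $14.85$. The gap is about four percent, which raises the question of this paper:
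\begin{quote}
\emph{How much can be lost by keeping the concurrency limit fixed, and which property of the service rate curve keeps the loss small?}
\end{quote}
There is good reason to expect a large loss. A static limit must stay at a level where the server outpaces the arrivals, while a dynamic policy may go past that level and retreat later. Moreover, a unit of work left in the buffer represents $(1+c_s^2)/2$ times as many jobs as a unit of work in service, so the reward for such excursions grows with $c_s^2$. We show that concavity removes this dependence on $c_s^2$, and that unimodality does not.

\subsection*{Contributions}
We call the ratio of the best static cost to the best dynamic cost the \emph{price} of a static limit. The service rate curve enters through a drift function $\theta$, which is an increasing affine function of $\ln\mu$.
\begin{enumerate}
\item For concave $\theta$ and $c_s^2\ge1$, the price in the diffusion control problem is at most $e/2$, and its supremum over this class equals $e/2$ (Theorem~\ref{thm:concave}).
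\item Without concavity, the worst price in the same problem is asymptotic to $c_s^2/(8\ln c_s^2)$ over unimodal $\theta$ as $c_s^2\to\infty$. Over all continuous $\theta$ it is exactly $(c_s^2+5)/2$, for each $c_s^2\ge1$ (Theorem~\ref{thm:general}).
\item A \emph{deferred} limit admits every job while the workload is below a threshold, and applies a fixed limit above it. For every unimodal $\theta$ and every $c_s^2$, the best such policy is within a factor $18$ of the optimum of the diffusion control problem (Theorem~\ref{thm:deferred}).
\item For concave nonincreasing $\theta$, we compare the static cost with all size-blind non-preemptive admission rules for the queue itself. In heavy traffic, and assuming only finite second moments, none of them gains more than a factor $e$ (Theorem~\ref{thm:queue}).
\end{enumerate}
Convergence of the queue to the controlled diffusion under a dynamic limit is stated as a conjecture in \cite{GZ}. We neither prove nor use it. The first three results concern the diffusion control problem, and the fourth is proved directly for the queue.

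\subsection*{Related work on control of LPS systems}
For constant speed, Yamazaki and Sakasegawa \cite{YS} identify job size distributions for which sharing helps or hurts. Heavy-traffic limits under a static limit are due to Zhang, Dai and Zwart \cite{ZDZ} and Zhang and Zwart \cite{ZZ}. For state-dependent speed, Gupta and Harchol-Balter \cite{GH} propose static and dynamic heuristics and evaluate them numerically. The closest work is \cite{GZ}, from which we take the model, the scaling, the static formula and the control problem. We know of no earlier worst-case comparison of static and dynamic limits in this model.

\subsection*{Related work on guarantees for static policies}
Questions of this type have been studied for other controls. Wierman, Andrew and Tang \cite{WAT} show that a processor sharing server loses little by using one speed whenever it is busy. Besbes, Elmachtoub and Sun \cite{BES} prove universal guarantees for static prices in loss systems, and Bergquist and Elmachtoub \cite{BE} do so for queues. Kim and Randhawa \cite{KR} show that two prices capture most of the benefit of dynamic pricing in large systems, and Theorem~\ref{thm:deferred} is similar in spirit.

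The proofs in \cite{BES,BE} obtain a static action by averaging the optimal dynamic one. We work in the opposite direction. We start from the best static limit and turn its optimality condition into a lower bound for all dynamic policies.

\subsection*{Outline}
Section~\ref{sec:model} describes the queue and the control problem. Section~\ref{sec:static} gives the price of a static limit, and Section~\ref{sec:deferred} treats deferred limits. Section~\ref{sec:queue} considers general admission rules, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Model and Control Problem}\label{sec:model}

\subsection{The queue and its scaling}
Jobs arrive by a renewal process with rate $\lambda$ and interarrival SCV $c_a^2<\infty$. Their sizes are positive, i.i.d.\ and independent of the arrivals, with mean $m$ and SCV $c_s^2<\infty$. A job waits in a first-come-first-served buffer until it is admitted, and then remains in service until it finishes. Put
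\[
a=\frac{1+c_s^2}{2},\qquad m_e=am,\qquad \sigma^2=\lambda m^2(c_a^2+c_s^2),
\]
and assume $\sigma^2>0$. Here $m_e$ is the mean of the equilibrium residual size.

In the $r$th system, $n$ jobs in service share equally the speed
\begin{equation}\label{eq:speed}
\mu^{(r)}(n)=\lambda m+\frac1r\,\theta\Big(\frac nr\Big),\qquad 1\le n\le r\bar K,
\end{equation}
and no more than $r\bar K$ jobs can be in service. Throughout, $\bar K<\infty$, and the drift function $\theta$ is continuous on $[0,\bar K]$ with a positive maximum. The recipe of \cite{GZ} takes $\theta=\lambda m\ln(\hat\mu/\lambda m)$, where $\hat\mu$ interpolates the given service rate curve. So $\theta$ is concave exactly when $\hat\mu$ is log-concave.

It is convenient to use the normalized drift
\[
\beta=\frac{2m_e}{\sigma^2}\,\theta,\qquad h=\max\beta=\beta(\hat k).
\]
We call $\beta$ \emph{unimodal} if it is nondecreasing on $[0,\hat k]$ and nonincreasing on $[\hat k,\bar K]$.

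\subsection{The diffusion control problem}
We restate the problem of \cite[Section 4.2]{GZ}, with the scaled workload $y$ measured in units of $m_e$. At concurrency level $k\le y$, the jobs in service hold $k$ units of work. The remaining $y-k$ units belong to $a(y-k)$ waiting jobs. The workload $m_ey$ is a reflected diffusion with drift $-\theta(k)$ and variance $\sigma^2$.

A \emph{policy} is a Borel function $k(\cdot)$ with $0\le k(y)\le y\wedge\bar K$ whose stationary density
\[
f(y)\propto\exp\Big(-\int_0^y\beta(k(x))\,dx\Big)
\]
can be normalized on $[0,\infty)$. Its cost is the mean number of jobs,
\begin{equation}\label{eq:cost}
\int_0^\infty\big[k(y)+a\,(y-k(y))\big]f(y)\,dy .
\end{equation}
Let $v^*$ be the infimum of \eqref{eq:cost}. We write $v^*(a)$ when $a$ is varied with $\beta$ held fixed.

\begin{definition}
Let $\beta(K)>0$ and $K\le t\le\bar K$. The \emph{deferred limit} $(K,t)$ uses $k(y)=y$ for $y\le t$ and $k(y)=K$ for $y>t$. Its cost is denoted by $S(K,t)$. The case $t=K$ is the \emph{static limit} $K$, with cost $S(K)$. We put $v_s=\inf S(K)$ and $v_d=\inf S(K,t)$.
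\end{definition}

Thus $v^*\le v_d\le v_s$, and the price is $v_s/v^*$. To express these costs, let
\begin{equation}\label{eq:M}
U(y)=\int_0^y\beta(x)\,dx,\qquad M(y)=\int_0^y e^{U(y)-U(x)}dx,\qquad
\bar y(t)=\frac{\int_0^t xe^{-U(x)}dx}{\int_0^te^{-U(x)}dx},
\end{equation}
with $\bar y(0)=0$. Note that $M'=1+\beta M$ and that $\bar y$ is increasing. Integrating the exponential tail of $f$ gives
\begin{equation}\label{eq:SKt}
\Big(M(t)+\frac1{\beta(K)}\Big)S(K,t)=M(t)\bar y(t)+\frac{t+(a-1)(t-K)}{\beta(K)}+\frac{a}{\beta(K)^2}.
\end{equation}
If $Y$ is the stationary workload under the static limit $K$, we also have
\begin{equation}\label{eq:SK}
S(K)=\E[Y\wedge K]+\frac{a}{\beta(K)\big(1+\beta(K)M(K)\big)},\qquad
\mathbb P(Y\ge K)=\frac1{1+\beta(K)M(K)}.
\end{equation}
Replacing $\beta$ by $\beta(\cdot/\gamma)/\gamma$ on $[0,\gamma\bar K]$ multiplies $v^*$, $v_d$ and $v_s$ by $\gamma$. We refer to this as \emph{rescaling}.

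\begin{remark}
In \cite{GZ} policies are Lipschitz and $\bar K=\infty$. Our upper bounds in Theorems~\ref{thm:concave}--\ref{thm:deferred} cover that setting. Indeed, take a policy of finite cost, and switch to a fixed level of positive $\beta$ above the workload $L$. The new policy uses a bounded set of levels, and its cost tends to the original one along any sequence $L\to\infty$ with $Lf(L)\to0$. Also, the policies in our examples have finitely many jumps, which can be smoothed at arbitrarily small cost.
\end{remark}

\subsection{Two basic bounds}
Our lower bounds on $v^*$ use the standard verification argument for average cost.

\begin{lemma}\label{lem:verify}
Let $G\ge0$ be locally absolutely continuous on $[0,\infty)$, with at most linear growth. Suppose that for almost every $y$,
\begin{equation}\label{eq:cert}
k+a(y-k)-\beta(k)G(y)+G'(y)\ge v\qquad\text{for all }k\in[0,y\wedge\bar K].
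\end{equation}
Then $v^*\ge v$.
\end{lemma}

The next bound comes from simply fixing the limit at the fastest level $\hat k$.

\begin{lemma}\label{lem:crude}
If $\beta$ is unimodal, then $v_s\le\max\{a,1/a\}\,v^*$.
\end{lemma}

For unimodal $\beta$ and $c_s^2\le1$ the price is therefore at most $2/(1+c_s^2)\le2$. The main question concerns large $c_s^2$.

\section{The price of a static concurrency limit}\label{sec:static}
Section~\ref{sec:concave} treats concave drift functions and explains the constant. Section~\ref{sec:general} shows what happens when concavity is dropped.

\subsection{Concave drift functions}\label{sec:concave}

\begin{theorem}[Concave drift]\label{thm:concave}
If $\beta$ is concave and $a\ge1$, then
\[
v_s\le v^*\Big(\frac e2\,a\Big)\le\frac e2\,v^*(a).
\]
The supremum of $v_s/v^*$ over all such $\beta$ and $a$ equals $e/2$. It is approached by decreasing linear drift functions.
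\end{theorem}

The first inequality says more than the bound on the price. The best static limit matches every dynamic policy as soon as that policy is charged $e/2$ for each \emph{waiting} job. By Lemma~\ref{lem:crude}, the price is also below $e/2$ for concave $\beta$ and $1/2\le c_s^2<1$.

\medskip\noindent\textbf{Where the constant comes from.}
The following calculation is only motivation. Let $\beta(k)=h-k$, with $h$ large and with $a$ so large that only waiting jobs matter. The server just keeps up at level $h$. A dynamic policy can admit everyone until the workload reaches $h$, and then cut the limit sharply. Its mean buffered work is about $p$, the workload density at $h$. A static limit must stop some distance $u$ short of $h$. There the density is about $pe^{u^2/2}$ and the drift is $u$, so the mean buffered work is about $pe^{u^2/2}/u^2$. Finally,
\[
\min_{u>0}\frac{e^{u^2/2}}{u^2}=\frac e2 .
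\]

The substance of the theorem is that no other concave curve, load or variability is worse. This follows from the next result, which we use again in Section~\ref{sec:queue}.

\begin{proposition}\label{prop:cert}
Let $\beta$ be concave and $a>1$. There is a continuously differentiable $G\ge0$ with bounded derivative such that
\begin{equation}\label{eq:augmented}
k+\frac{ea}2\,(y-k)-\beta(k)G(y)+G'(y)\ge v_s\qquad\text{for all }y\ge0,\ k\in[0,y\wedge\bar K].
\end{equation}
\end{proposition}

To build $G$, we show that optimality of the static limit $K$ determines a supporting line of $\beta$ at $K$. We follow the value function gradient of the static policy up to $K$, and continue it with $\beta$ replaced by that line. After rescaling, the inequality to be checked involves only the single parameter $\beta(K)$.

\subsection{Unimodal and arbitrary drift functions}\label{sec:general}

\begin{theorem}[Without concavity]\label{thm:general}
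Take suprema over $\bar K$ and over continuous $\beta$ with a positive maximum.
\begin{enumerate}
\item[(i)] As $a\to\infty$,
\[
\sup_{\beta\ \mathrm{unimodal}}\frac{v_s}{v^*}=(1+o(1))\frac{a}{4\ln a}=(1+o(1))\frac{c_s^2}{8\ln c_s^2}.
\]
The same holds if the supremum is restricted to decreasing $\beta$.
\item[(ii)] For every $a\ge1$,
\[
\sup_{\beta}\frac{v_s}{v^*}=a+2=\frac{c_s^2+5}2 .
\]
\end{enumerate}
\end{theorem}

The example for (i) is $\beta(k)=2/(1+k)$. Raising a static limit on this curve makes the buffer less often occupied but slower to drain, and the two effects nearly cancel. The example for (ii) is a sawtooth. A static limit takes the server through every slow level below it, whereas a dynamic policy uses only the tips of the teeth.

\section{Deferred concurrency limits}\label{sec:deferred}
Theorem~\ref{thm:general} shows that dynamic control can be worth an unbounded factor even when the speed decreases with the occupancy. Up to a constant, one extra parameter is enough to recover this gain.

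\begin{theorem}[One threshold suffices]\label{thm:deferred}
If $\beta$ is unimodal, then $v_d\le18\,v^*$ for every $c_s^2\ge0$.
\end{theorem}

A general policy can retreat to faster levels at many different workloads, so we must rule out an accumulation of many small gains. The proof shows that two such opportunities at very different drifts could be combined into one much better deferred limit. Measured against the best deferred limit, the gains are therefore summable. We have not tried to optimize the constant.

\section{General admission rules for the Sd-LPS queue}\label{sec:queue}
The cost \eqref{eq:cost} rests on state space collapse, by which jobs in service have mean residual size $m_e$. A controller need not respect this relation. It could admit jobs in large batches, as in gated processor sharing \cite{GK}, or react to the ages of the jobs in service. We now allow all such behavior.

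\begin{definition}
An \emph{admission rule} for the $r$th system decides when waiting jobs enter service, subject to the cap $r\bar K$. It may use independent randomization and the entire past, including the sizes of jobs already admitted. It may leave the server idle. It may not preempt a job, and it may not use future arrival times or the sizes of jobs not yet admitted. With $X^{(r)}(t)$ the number of jobs present, starting from an empty system, its cost is
\[
\bar X^{(r)}=\limsup_{T\to\infty}\frac1T\,\E\int_0^TX^{(r)}(t)\,dt .
\]
\end{definition}

\begin{theorem}[All admission rules]\label{thm:queue}
Let $\theta$ be concave and nonincreasing on $[0,\bar K]$, with $\theta(0)>0$. For any interarrival and job size distributions as in Section~\ref{sec:model}, and any sequence of admission rules,
\[
\liminf_{r\to\infty}\frac{\bar X^{(r)}}r\ge\frac{v_s}{e}.
\]
\end{theorem}

The curve in the introduction, restricted to a compact interval where it is positive, yields such a drift function.

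\begin{remark}
Under the assumptions of \cite[Theorem 2]{GZ}, the scaled stationary number of jobs under the static limit $rK$ converges in law, and the limit has mean $S(K)$ \cite[Proposition 2]{GZ}. For nonincreasing $\theta$ the means converge too. The workload $W$ is at most that of a $GI/GI/1$ queue with speed $\lambda m+\theta(K)/r$, whose scaled stationary workload converges in law and in mean \cite[Chapter X]{As}. The buffer length $Q$ satisfies $\E[Q;Q>x]\le\E[W;Q>x]/m$, so $Q/r$ is uniformly integrable. Hence static limits do attain $v_s$, to any accuracy, in heavy traffic.
\end{remark}

\noindent\textbf{What replaces state space collapse.}
Let $z$ be the scaled number in service, and let $q$ be the buffered part of the workload $y$. Collapse would give $z=y-q$. Under an arbitrary rule, a balance equation for the sum of squared residual sizes shows that the mean residual size in service averages to at most $m_e$ at each workload. From this we deduce that, in the limit,
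\begin{equation}\label{eq:half}
\E[z\mid y]\ge y-2\,\E[q\mid y].
\end{equation}
A rule can therefore hold the concurrency down with less buffered work than collapse predicts, but it needs at least half as much. Combining this factor $2$ with Proposition~\ref{prop:cert} gives $e$. The balance equation is a rate conservation law \cite{Mi}, and we apply it through occupation measures, a standard tool in average-cost control \cite{St}.

\section{Concluding Remarks}\label{sec:conclusion}
In the diffusion control problem, the value of a dynamic limit for highly variable jobs is governed by the shape of the service rate curve. On a log-concave curve with $c_s^2\ge1$, a controller can remove at most a fraction $1-2/e$, about $26\%$, of the cost of a well-tuned static limit. On other unimodal curves it can remove almost all of that cost, and a single threshold is then within a constant factor of the best controller. These comparisons assume a known arrival rate. They do not measure the robustness to an unknown load that motivates the dynamic policies of \cite{GH}.

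We do not know the best constants in Theorems~\ref{thm:deferred} and~\ref{thm:queue}, or whether Theorem~\ref{thm:queue} has an analogue for concave curves that first rise. For concave drift with $c_s^2<1$ we have only the bound $2/(1+c_s^2)$. A guarantee for the queue at finite $r$ would also be of interest.

\begin{thebibliography}{99}

\bibitem{As} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, 2nd edition, 2003.

\bibitem{BE} J.~Bergquist and A.~N. Elmachtoub. Static pricing guarantees for queueing systems. \emph{Stochastic Systems}, 16(1):1--21, 2026.

\bibitem{BES} O.~Besbes, A.~N. Elmachtoub, and Y.~Sun. Static pricing: Universal guarantees for reusable resources. \emph{Operations Research}, 70(2):1143--1152, 2022.

\bibitem{GK} H.~C. Gromoll and K.~D. Kochalski. Critical fluid limit of a gated processor sharing queue. arXiv:2302.06796, 2023.

\bibitem{GH} V.~Gupta and M.~Harchol-Balter. Self-adaptive admission control policies for resource-sharing systems. In \emph{Proceedings of ACM SIGMETRICS}, pages 311--322, 2009.

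\bibitem{GZ} V.~Gupta and J.~Zhang. Approximations and optimal control for state-dependent limited processor sharing queues. arXiv:1409.0153, 2014; \emph{Stochastic Systems}, 2022, doi:10.1287/stsy.2021.0087. Numbering refers to the arXiv version.

\bibitem{KR} J.~Kim and R.~S. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Operations Research}, 66(2):409--425, 2018.

\bibitem{Mi} M.~Miyazawa. Rate conservation laws: A survey. \emph{Queueing Systems}, 15:1--58, 1994.

\bibitem{St} R.~H. Stockbridge. Time-average control of martingale problems: A linear programming formulation. \emph{Annals of Probability}, 18(1):206--217, 1990.

\bibitem{WAT} A.~Wierman, L.~L.~H. Andrew, and A.~Tang. Power-aware speed scaling in processor sharing systems: Optimality and robustness. \emph{Performance Evaluation}, 69(12):601--622, 2012.

\bibitem{YS} G.~Yamazaki and H.~Sakasegawa. An optimal design problem for limited processor sharing systems. \emph{Management Science}, 33(8):1010--1019, 1987.

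\bibitem{ZDZ} J.~Zhang, J.~G. Dai, and B.~Zwart. Diffusion limits of limited processor sharing queues. \emph{Annals of Applied Probability}, 21(2):745--799, 2011.

\bibitem{ZZ} J.~Zhang and B.~Zwart. Steady state approximations of limited processor sharing queues in heavy traffic. \emph{Queueing Systems}, 60:227--246, 2008.

\end{thebibliography}

\appendix

\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Fix a policy with density $f$. Then $(Gf)'=(G'-\beta(k(y))G)f$ almost everywhere. Multiply \eqref{eq:cert} by $f$, integrate over $[0,L]$, and use $G(0)\ge0$. This shows that the cost is at least $v\int_0^Lf-G(L)f(L)$. Since $f$ is integrable, $Lf(L)\to0$ along some sequence $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Every policy has $\beta(k(y))\le\beta(y\wedge\hat k)$. The ratio of its density to that of the static limit $\hat k$ is therefore nondecreasing, so its mean workload is at least as large. The cost rate always lies between $\min\{1,a\}y$ and $\max\{1,a\}y$.
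\end{proof}

For the next lemma and Appendix~\ref{app:concave}, put
\[
F(x)=\int_0^xe^{t^2/2}dt,\qquad J(u)=F(u)-\frac{e^{u^2/2}}u\quad(u>0).
\]

\begin{lemma}\label{lem:J}
The function $J$ is increasing and $J(\sqrt2)<0.15$. For $u\ge\sqrt2$ we have $J(u)\ge F\big(\tfrac34(u-2/u)\big)$.
\end{lemma}

\begin{proof}
We have $J'(u)=e^{u^2/2}/u^2>0$. With $d=u-2/u$, the power series gives
\[
J(u)=\frac d2+\sum_{n\ge1}\frac{u^{2n+1}}{2^{n+1}(n+1)!\,(2n+1)} .
\]
In particular $J(\sqrt2)\le\frac1{\sqrt2}\big(\frac16+\frac{e-5/2}5\big)<0.15$.

Suppose $2\le u^2\le3$. The inequality $(u^2-4)^2\ge0$ says that $u^3\ge8d$. Hence $J(u)\ge d/2+u^3/24\ge5d/6$. Since $d^2\le1/3$, we also have $F(3d/4)\le\frac34d\,e^{3/32}\le\frac{24}{29}d\le\frac56d$.

For $\xi=u^2\ge3$ it suffices to compare derivatives in $u$. The required inequality is
\[
\frac\xi2-\frac9{32}\,\frac{(\xi-2)^2}\xi\ge\ln\frac{3(\xi+2)}4 .
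\]
At $\xi=3$ it holds because $45/32>\ln4$. For $\xi\ge3$ the left side has derivative at least $7/32$, and the right side has derivative at most $1/5$.
\end{proof}

\section{Analysis for Concave Drift Functions}\label{app:concave}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Write $\kappa=e/2$, $A=\kappa a$ and $V=v_s$. The function $S$ is continuous on $\{\beta>0\}$, and by \eqref{eq:SK} it tends to infinity as $\beta(K)\downarrow0$. So $V=S(K)$ for some $K$. Put $u=\beta(K)$, and let
\[
G_0(y)=M(y)\big(V-\bar y(y)\big),\qquad\text{so that}\qquad G_0'=V-y+\beta G_0,\quad G_0(0)=0 .
\]
Define $\Psi(x,z)=z(V-x)+z^2G_0(x)$. By \eqref{eq:SKt}, the inequality $S(x)\ge V$ reads
\begin{equation}\label{eq:Psi}
\Psi(x,\beta(x))\le a\quad\text{whenever }\beta(x)>0,\qquad\text{with equality at }x=K.
\end{equation}
In particular $G_0'(K)=a/u>0$.

\medskip\noindent\textbf{Step 1: $G_0$ is increasing on $[0,K]$.}
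We have $G_0'(0)=V>0$. Suppose $G_0'$ has a first zero $y_0\in(0,K)$, and let $g=G_0(y_0)>0$. The function $\chi(y)=V-y+\beta(y)g$ is concave and vanishes at $y_0$. It satisfies
\[
\big((G_0-g)e^{-U}\big)'=\chi e^{-U}.
\]
Since $G_0-g$ goes from $-g$ to $0$ on $[0,y_0]$, $\chi$ is positive somewhere before $y_0$. By concavity $\chi\le0$ after $y_0$, and hence $G_0(K)\le g$. Then $G_0'(K)=\chi(K)+u(G_0(K)-g)\le0$, a contradiction.

\medskip\noindent\textbf{Step 2: a supporting line.}
At the point $(K,u)$,
\[
\Psi_x=(a-1)u>0,\qquad \Psi_z=a/u+uG_0(K)>0 .
\]
Let $s=\Psi_x/\Psi_z$. We claim that $\beta(k)\le u-s(k-K)$ on $[0,\bar K]$. If this fails at $k$, then $\Psi$ has a positive derivative at $(K,u)$ along the chord to $(k,\beta(k))$. The graph of $\beta$ lies on or above this chord, and $\Psi$ increases in $z$ near $(K,u)$. This contradicts \eqref{eq:Psi}.

Rescaling by $\gamma$ divides $s$ by $\gamma^2$. It preserves \eqref{eq:augmented} if $G$ is replaced by $\gamma^2G(\cdot/\gamma)$. So we may assume $s=1$, which gives
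\begin{equation}\label{eq:line}
\beta(k)\le u+K-k\quad\text{on }[0,\bar K],\qquad G_0(K)+1=a(1-u^{-2}).
\end{equation}
Since $G_0(K)\ge0$, we have $u>1$.

\medskip\noindent\textbf{Step 3: construction of $G$.}
Let $\tilde\beta=\beta$ on $[0,K]$ and $\tilde\beta(y)=u+K-y$ for $y>K$. The concave function $k+\beta(k)$ is largest at $K$. Thus $y+\tilde\beta(y)$ is nondecreasing, and
\begin{equation}\label{eq:slope}
\beta(k)\le\tilde\beta(y)+y-k\qquad\text{if }k\le y\text{ or }y\ge K .
\end{equation}
Let $G$ solve $G'=V-y+\tilde\beta G$ with $G(0)=0$, so that $G=G_0$ on $[0,K]$. Let $y_1$ be the first point after $K$ where $G'=0$ or $G=A-1$. It is finite, because $G\ge0$ forces $G'<0$ for large $y$. On $[0,y_1]$ we have $0\le G\le A-1$. Beyond $y_1$, redefine $G$ to be affine with slope $p=G'(y_1)\ge0$.

Denote the left side of \eqref{eq:augmented} by $\Gamma(y,k)$. For $y\le y_1$ and $k$ as in \eqref{eq:slope},
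\begin{equation}\label{eq:Gamma}
\Gamma(y,k)\ge V+(y-k)\big(A-1-G(y)\big).
\end{equation}
This proves \eqref{eq:augmented} for $y\le y_1$. If $p=0$, then $V-y+\tilde\beta G$ decreases from zero after $y_1$. It is then at most $G'$, so \eqref{eq:Gamma} holds for all $y$ and we are done.

If $p>0$, then $G(y_1)=A-1$, and \eqref{eq:Gamma} gives $\Gamma(y_1,k)\ge V$ for \emph{all} $k\in[0,\bar K]$. For $y>y_1$ we have $\partial_y\Gamma=A-\beta(k)p\ge A-hp$. It therefore remains to prove that
\begin{equation}\label{eq:goal}
p\le A/h .
\end{equation}

\medskip\noindent\textbf{Step 4: reduction to one parameter.}
Let $H=(G+1)/a$ and $\omega=(V-K-u)/a$. Since $y+\tilde\beta(y)\le K+u$,
\begin{equation}\label{eq:H}
H'\ge\omega+\tilde\beta H\quad\text{on }[0,y_1],\qquad\text{with equality on }[K,y_1].
\end{equation}
From $H(K)=1-u^{-2}$ and $H'(K)=1/u$ we obtain $\omega=2/u-u$. Assume $p>0$, so that $H(y_1)=\kappa$, and put $x=\tilde\beta(y_1)$. Solving \eqref{eq:H} on $[K,y_1]$ gives
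\begin{equation}\label{eq:hit}
\kappa e^{x^2/2}+\omega F(x)=B(u),\qquad p=a(\omega+\kappa x),
\end{equation}
where
\[
B(u)=(1-u^{-2})e^{u^2/2}+\omega F(u).
\]
Regard $\omega$ as a function of $u$, with $\omega'=-1-2/u^2<0$. Direct calculation shows that
\begin{equation}\label{eq:B}
\omega(\sqrt2)=0,\qquad B(\sqrt2)=\kappa,\qquad B'(u)=\omega'(u)J(u).
\end{equation}

\medskip\noindent\textbf{Step 5: the case $u\ge\sqrt2$.}
The function $t\mapsto\kappa e^{t^2/2}+\omega F(t)$ has its unique minimum at $t=-\omega/\kappa$. Call the minimum value $B_1(u)$. Then $B_1(\sqrt2)=\kappa$ and $B_1'(u)=\omega'(u)F(-\omega/\kappa)$. Since $1/\kappa<3/4$, Lemma~\ref{lem:J} gives $B'\le B_1'$ on $[\sqrt2,\infty)$. Thus $B(u)\le B_1(u)$, and \eqref{eq:hit} forces $x=-\omega/\kappa$. But then $p=0$. So $p>0$ is impossible in this case.

\medskip\noindent\textbf{Step 6: the case $1<u<\sqrt2$.}
Now $\omega>0$. We first bound $h$. By \eqref{eq:line} we have $\hat k\le K$. Almost everywhere on $[\hat k,K]$ we have $-1\le\beta'\le0$ and $\beta\ge u>1$. So \eqref{eq:H} yields
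\[
(\beta H)'\ge-H+\omega\beta+\beta^2H\ge\omega\beta\ge-\omega\beta\beta' .
\]
Integration over $[\hat k,K]$ gives $u-1/u\ge\omega(h^2-u^2)/2$. Put $\epsilon=2-u^2\in(0,1)$, so that $\omega=\epsilon/u$. The last inequality becomes $h^2\le(2-\epsilon^2)/\epsilon$. Therefore
\begin{equation}\label{eq:hbounds}
h^2\omega\le2,\qquad h^2\omega^2\le\frac{\epsilon(2-\epsilon^2)}{2-\epsilon}\le1,
\end{equation}
where the final inequality is $(1-\epsilon)^2(2+\epsilon)\ge0$.

Suppose \eqref{eq:goal} fails. By \eqref{eq:hit}, $x>1/h-\omega/\kappa$, and this number is positive by \eqref{eq:hbounds}. Hence
\[
B(u)-\kappa\ge\frac{\kappa x^2}2+\omega x>\frac{\kappa^2-h^2\omega^2}{2\kappa h^2}\ge\frac{\kappa^2-1}{4\kappa}\,\omega>0.155\,\omega .
\]
On the other hand, \eqref{eq:B} and Lemma~\ref{lem:J} give $B(u)-\kappa\le J(\sqrt2)\,\omega<0.15\,\omega$. This contradiction proves \eqref{eq:goal}.
\end{proof}

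\begin{proof}[Proof of Theorem~\ref{thm:concave}]
For $a>1$ the first inequality follows from Proposition~\ref{prop:cert} and Lemma~\ref{lem:verify}. For $a=1$ it follows from Lemma~\ref{lem:crude}, because $v^*(a)$ is nondecreasing in $a$. The second inequality is immediate from \eqref{eq:cost}.

For sharpness take $\beta(k)=h-k$ on $[0,h]$. With $u=h-K$ we have $M(K)\le e^{-u^2/2}F(h)$. Since $u^2e^{-u^2/2}\le2/e$, \eqref{eq:SK} gives
\[
v_s\ge\frac a{h+(2/e)F(h)} .
\]
Since $M(h)=F(h)$, \eqref{eq:SKt} gives $v^*\le S(0,h)\le h+a(1+h^{-2})/F(h)$. Let $a\to\infty$ and then $h\to\infty$. The ratio of the two bounds tends to $e/2$.
\end{proof}

\section{Analysis without Concavity}

\subsection{Arbitrary drift functions}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Rescale so that $v_s=1$. By \eqref{eq:SK}, $1\le K+a/\beta(K)$ whenever $\beta(K)>0$. Hence $\beta(k)\le a/(1-k)$ for $k<1$. Take $G(y)=y(1-y)^+/(a+2)$. For $k\le y<1$, the left side of \eqref{eq:cert} is at least
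\[
y-\frac{ay}{a+2}+\frac{1-2y}{a+2}=\frac1{a+2}.
\]
For $y>1$ it is at least $1$. Lemma~\ref{lem:verify} gives $v^*\ge1/(a+2)$.

For sharpness fix $\bar K<1$, and let
\[
\beta_0(k)=\frac a{1-k},\qquad \beta_n(k)=\beta_0(k)-n\sin^2(\pi nk/\bar K).
\]
The subtracted term has integral at least $n(K-x)/2-1$ over $[x,K]$. So for $\beta_n$ we have $M=O(1/n)$ uniformly on $[0,\bar K]$. Whenever $\beta_n(K)>0$, \eqref{eq:SK} gives
\[
S(K)\ge\frac{K+a/\beta_n(K)}{1+\beta_n(K)M(K)}\ge1-O(1/n).
\]
Now round $y\wedge\bar K$ down to a multiple of $\bar K/n$. This policy uses only levels where $\beta_n=\beta_0$. As $n\to\infty$, its cost tends to that of the static limit $\bar K$ for $\beta_0$. As $\bar K\uparrow1$, the latter tends to the mean of the density $(a+1)(1-y)^a$ on $[0,1]$, which is $1/(a+2)$.
\end{proof}

\subsection{A lower bound for unimodal drift functions}
In the rest of this appendix $\beta$ is unimodal, $b=a-1$, and $k_+=\sup\{k:\beta(k)>0\}$. Let $\beta^\circ$ equal $\beta$ on $[0,k_+]$ and zero on $(k_+,\infty)$. We define $U$, $M$ and $\bar y$ on $[0,\infty)$ by \eqref{eq:M} with $\beta^\circ$ in place of $\beta$. This does not affect \eqref{eq:SK}, nor \eqref{eq:SKt} for $t\le k_+$. For $0<\alpha<h$ let
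\[
y_\alpha=\max\{k:\beta(k)\ge\alpha\}\in[\hat k,k_+].
\]
We write $|\cdot|$ for Lebesgue measure. Informally, the set $\mathcal I_\alpha$ below contains the workloads at which a retreat to drift $\alpha$ could be worth its cost.

\begin{lemma}\label{lem:retreat}
Let $a>1$ and $v,L>0$, and define
\[
\mathcal I_\alpha=\{y:\ y_\alpha\le y\le L,\ \ b(y-y_\alpha)\le2v\alpha M(y)\},\qquad \Pi=\int_0^h|\mathcal I_\alpha|\,d\alpha .
\]
If $\Pi\le\ln2$ and $\bar y(L)\ge e^\Pi v$, then $v^*\ge v$.
\end{lemma}

\begin{proof}
Let $R(y)=|\{\alpha:y\in\mathcal I_\alpha\}|$, so that $\int_0^LR=\Pi$. Solve $G'=v-y+(\beta^\circ+R)G$ with $G(0)=0$. On $[0,L]$,
\[
G(y)=\int_0^y(v-x)\,e^{U(y)-U(x)+\int_x^yR}\,dx\le M(y)\big(e^\Pi v-\bar y(y)\big).
\]
Thus $G\le2vM$, and $G$ has a first positive zero $L'\in(v,L]$. Set $G=0$ after $L'$. There \eqref{eq:cert} holds because the cost rate is at least $y$.

For $0<y<L'$, inequality \eqref{eq:cert} says that
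\begin{equation}\label{eq:R}
R(y)\ge\beta(k)-\beta^\circ(y)-\frac{b(y-k)}{G(y)} .
\end{equation}
This is clear unless $\beta(k)>\beta^\circ(y)$. In that case $y>\hat k$ and $\beta^\circ(y)\ge0$. Take any $\alpha$ with $\beta^\circ(y)+b(y-k)/G(y)<\alpha<\beta(k)$. Then $k\le y_\alpha\le y$ and
\[
b(y-y_\alpha)\le b(y-k)\le\alpha G(y)\le2v\alpha M(y).
\]
So $y\in\mathcal I_\alpha$ for every such $\alpha$, which proves \eqref{eq:R}. Now apply Lemma~\ref{lem:verify}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
For the lower bound on the price take $\beta(k)=2/(1+k)$ on $[0,a]$. Then $M(K)=K(1+K)$ and $\beta(1+\beta M)<4$, so $v_s\ge a/4$ by \eqref{eq:SK}. Since $e^{-U(y)}=(1+y)^{-2}$, \eqref{eq:SKt} gives
\[
v^*\le S(0,a)\le\frac{1+a}a\Big(\ln(1+a)+\frac12\Big)=(1+o(1))\ln a .
\]

For the upper bound, rescale so that $v_s=a$. Fix $\epsilon\in(0,1)$ and put
\[
v=(4-\epsilon)\ln a,\qquad L=a/\ln^2a,\qquad \Lambda=(1-L/a)^{-1}.
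\]
We check the hypotheses of Lemma~\ref{lem:retreat} for large $a$. All estimates are uniform in $\beta$, and we may assume $\Lambda\le2$.

\medskip\noindent\textbf{Step 1: growth of $M$.}
If $K\le L$ and $\beta(K)>0$, then $S(K)\ge a$ and \eqref{eq:SK} give
\begin{equation}\label{eq:betaM}
\beta(K)+\beta(K)^2M(K)\le\Lambda .
\end{equation}
Hence $M'\le1+\sqrt{\Lambda M}$ almost everywhere on $[0,L]$. By the Cauchy--Schwarz inequality, for every $D>0$,
\begin{equation}\label{eq:sqrtM}
\big(\sqrt{M+D^2}\big)'\le\tfrac12\sqrt{\Lambda+D^{-2}} .
\end{equation}

\medskip\noindent\textbf{Step 2: $\bar y(L)\ge(4-o(1))\ln a$.}
Taking $D=\ln a$ in \eqref{eq:sqrtM} gives $M(y)\le(1+o(1))y^2/4$ on $[\ln^2a,L]$. Let $\Phi$ be the distribution function with density proportional to $e^{-U}$ on $[0,L]$. Then $\Phi'=\Phi/M$, and $y\Phi(y)\ge y-\bar y(L)$ by Markov's inequality. Either $\bar y(L)>4\ln a$, or
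\[
\bar y(L)\ge\int_{\ln^2a}^L\frac{y-4\ln a}{M(y)}\,dy\ge(4-o(1))\ln a .
\]

\medskip\noindent\textbf{Step 3: $\Pi\to0$.}
Let $y=y_\alpha+d\in\mathcal I_\alpha$. By \eqref{eq:betaM}, $\alpha\le2$ and $\alpha^2M(y_\alpha)\le2$. Taking $D=1$ in \eqref{eq:sqrtM} gives $M(y)\le2M(y_\alpha)+2+2d^2$. Therefore
\[
bd\le2v\alpha M(y)\le2v\big(12/\alpha+4Ld\big).
\]
For large $a$ we have $8vL\le b/2$, and so $d\le\delta/\alpha$ with $\delta=48v/b$. It follows that
\[
\Pi\le\int_0^2\min\{L,\delta/\alpha\}\,d\alpha=\delta\Big(1+\ln\frac{2L}\delta\Big)\to0 .
\]
Lemma~\ref{lem:retreat} now gives $v^*\ge(4-\epsilon)\ln a$ for all large $a$.
\end{proof}

\subsection{Deferred limits}

\begin{proof}[Proof of Theorem~\ref{thm:deferred}]
By Lemma~\ref{lem:crude} we may assume $a>18$. Put
\[
v=\frac{v_d}{18},\qquad \Lambda=\frac{a+1/2}{14v},\qquad\text{so that}\qquad \frac{2v\Lambda}b\le\frac16 .
\]
The function $\bar y$ increases continuously from $0$ to $\infty$. Choose $L$ with $\bar y(L)=2v$. By Lemma~\ref{lem:retreat} it suffices to show that $\Pi\le\ln2$.

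\medskip\noindent\textbf{Step 1: a consequence of $S(K,t)\ge18v$.}
We claim that if $\hat k\le K\le t\le L$ and $u=\beta(K)>0$, then
\begin{equation}\label{eq:pair}
M(t)+\frac1u\le\Lambda\Big(\frac{t-K}u+\frac1{u^2}\Big).
\end{equation}
First let $t\le k_+$, and put $k_-=\min\{k:\beta(k)\ge0\}$. The function $e^{-U}$ is nondecreasing on $[0,k_-]$, so $k_-\le2\bar y(k_-)\le4v$. It is nonincreasing on $[k_-,t]$, so $(t-k_-)^2/2\le M(t)\bar y(t)\le2vM(t)$. Hence
\[
\frac tu\le\frac{k_-}u+\frac{(t-k_-)^2}2+\frac1{2u^2}\le\frac{4v}u+2vM(t)+\frac1{2u^2}.
\]
Substituting in \eqref{eq:SKt} gives
\[
18v\Big(M(t)+\frac1u\Big)\le4v\Big(M(t)+\frac1u\Big)+\frac{b(t-K)}u+\frac{a+1/2}{u^2},
\]
which implies \eqref{eq:pair}. The case $t=K$ shows that $u\le\Lambda$. Beyond $k_+$ we have $M'=1\le\Lambda/u$, so \eqref{eq:pair} extends to $t>k_+$.

Taking $K=y_\alpha$, we obtain for $y_\alpha\le y\le L$ that
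\begin{equation}\label{eq:star}
\alpha\le\Lambda,\qquad \alpha M(y)\le\Lambda\big(y-y_\alpha+1/\alpha\big).
\end{equation}
Define $T(\alpha)=\alpha^2M(y_\alpha)/\Lambda$ if $y_\alpha\le L$, and $T(\alpha)=0$ otherwise. By \eqref{eq:star}, $T\le1$.

\medskip\noindent\textbf{Step 2: the size of $\mathcal I_\alpha$.}
Let $y=y_\alpha+d\in\mathcal I_\alpha$. Then $6\Lambda d\le\alpha M(y)$. By \eqref{eq:star}, $d\le M(y)/6$ and $\alpha d\le1/5$. On $(y_\alpha,y]$ we have $0\le\beta^\circ<\alpha$, so $M$ is increasing there with $M'\le1+\alpha M(y)$. Therefore
\[
M(y)\le M(y_\alpha)+d+\alpha d\,M(y)\le M(y_\alpha)+\tfrac{11}{30}M(y).
\]
This gives $d\le\frac5{19}\alpha M(y_\alpha)/\Lambda$, and hence
\begin{equation}\label{eq:PiT}
\Pi\le\frac5{19}\int_0^hT(\alpha)\,\frac{d\alpha}\alpha .
\end{equation}

\medskip\noindent\textbf{Step 3: $T$ cannot be large at two distant points.}
Let $\tau\in(0,1)$. Suppose that $\alpha_1=\rho\alpha_2$ with $\rho>1$, and that $T_i=T(\alpha_i)>\tau$ for $i=1,2$. On $[y_{\alpha_1},y_{\alpha_2}]$ we have $M'\ge\alpha_2M$. Thus
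\[
\alpha_2(y_{\alpha_2}-y_{\alpha_1})\le\ln\frac{M(y_{\alpha_2})}{M(y_{\alpha_1})}\le\ln\frac{\rho^2T_2}{\tau}.
\]
Apply \eqref{eq:star} with $\alpha=\alpha_1$ and $y=y_{\alpha_2}$, and multiply by $\alpha_2/\Lambda$. We get
\[
\rho T_2-\ln(T_2/\tau)\le2\ln\rho+1/\rho .
\]
If $\rho\tau\ge1$, the left side is increasing in $T_2\ge\tau$, so $\rho\tau\le2\ln\rho+1/\rho$. The same inequality holds if $\rho\tau<1$, because its right side is at least $1$. Hence
\[
\tau\le\varphi(\ln\rho),\qquad\text{where }\varphi(x)=2xe^{-x}+e^{-2x}.
\]
The function $\varphi$ decreases from $1$ to $0$ on $[0,\infty)$. So the set $\{\ln\alpha:T(\alpha)>\tau\}$ has diameter at most $\varphi^{-1}(\tau)$, and
\[
\int_0^hT(\alpha)\,\frac{d\alpha}\alpha\le\int_0^1\varphi^{-1}(\tau)\,d\tau=\int_0^\infty\varphi(x)\,dx=\frac52 .
\]
By \eqref{eq:PiT}, $\Pi\le25/38<\ln2$.
\end{proof}

\section{Heavy-Traffic Analysis of General Admission Rules}

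\begin{proof}[Proof of Theorem~\ref{thm:queue}]
We may pass to a subsequence along which $\bar X^{(r)}/r$ tends to its lower limit $\ell$, and assume $\ell<\infty$. We take $r$ large enough that all speeds in \eqref{eq:speed} are at least $\lambda m/2$. Constants denoted by $C$ or hidden in $O(\cdot)$ do not depend on $r$ or on time.

Let $W$ be the workload, $W_q$ the work in the buffer, and $Z$ the number in service. Let $R_i$ be the residual size of job $i$, and let $\zeta$ be a generic job size. Put
\[
y=\frac W{rm_e},\qquad q=\frac{W_q}{rm_e},\qquad z=\frac Zr .
\]
Whether a given job is in the buffer at time $t$ is independent of its size. Hence $\E W_q(t)$ is $m$ times the mean buffer length, and
\begin{equation}\label{eq:blind}
\E X^{(r)}(t)/r=\E[z(t)+aq(t)].
\end{equation}

\medskip\noindent\textbf{Step 1: time averages.}
Each job in service is served at rate at least $\lambda m/(2r\bar K)$. Integrating over the service of each job gives, for $D\ge0$ and $T\ge1$,
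\begin{equation}\label{eq:resid}
\frac1{rT}\,\E\int_0^T\sum_{i\text{ in service}}(R_i-D)^+dt\le C\,\E\big[((\zeta-D)^+)^2\big],
\end{equation}
with $C$ independent of $D$. By \eqref{eq:blind} and the case $D=0$, the long-run average of $\E W$ is finite. So we can choose $T_r\ge r^3$ such that $\E W(T_r)\le T_r/r$ and $\avg{X^{(r)}}\le\bar X^{(r)}+1$, where
\[
\avg{\,\cdot\,}=\frac1{T_r}\,\E\int_0^{T_r}(\cdot)\,dt .
\]
Then $\avg y$ is bounded in $r$. The expected work arriving by $T_r$ is $\lambda mT_r+O(1)$, and the speed is at most $\lambda m+\theta(0)/r$. It follows that the expected idle time up to $T_r$ is $O(T_r/r)$.

The laws of $(y,q,z)$ under $\avg\cdot$ are tight. Along a further subsequence they converge weakly to the law of a vector $(y^*,q^*,z^*)$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\E y^*<\infty,\qquad \E[z^*+aq^*]\le\ell .
\end{equation}

Let $t_0<t_1<\cdots$ be the arrival times, taking $t_0=0$ for ease of notation. Let $\tau_n=t_{n+1}-t_n$, let $\zeta_n$ be the size of job $n$, and put $y_n=y(t_n-)$. Let $\mathcal F_n$ be generated by the rule's randomization and the pairs $(\zeta_i,\tau_i)$ with $i<n$. The state at $t_n-$ is $\mathcal F_n$-measurable, and $(\zeta_n,\tau_n)$ is independent of $\mathcal F_n$. We have
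\begin{equation}\label{eq:lindley}
rm_e(y_{n+1}-y_n)=(\zeta_n-\lambda m\tau_n)-\frac1r\int_{t_n}^{t_{n+1}}\theta(z)\,dt+I_n ,
\end{equation}
where $I_n\ge0$ is $\lambda m+\theta(0)/r$ times the idle time in $[t_n,t_{n+1})$. The first term on the right has mean zero and variance $\sigma^2/\lambda$. Also,
\begin{equation}\label{eq:osc}
|y(t)-y_n|\le C(\zeta_n+\tau_n)/r\qquad\text{for }t_n\le t<t_{n+1}.
\end{equation}
Let $N=\lfloor\lambda T_r\rfloor$. Since $\E|t_N-T_r|=O(\sqrt{T_r})$, we may replace the upper limit $T_r$ by $t_N$ in the average of any bounded quantity, with error $o(1)$. In particular $\sum_{n<N}\E I_n=o(T_r)$.

\medskip\noindent\textbf{Step 2: balance of the workload.}
Let $g\ge0$ be smooth with compact support in $\R$, and let $\mathcal G$ be an antiderivative. It is bounded and nondecreasing. Drop $I_n$ from \eqref{eq:lindley} and expand to second order. Using \eqref{eq:osc} and $\E\tau_n=1/\lambda$, we get
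\begin{align*}
r^2m_e^2\,\E[\mathcal G(y_{n+1})-\mathcal G(y_n)]
&\ge\E\Big[\frac{\sigma^2}{2\lambda}g'(y_n)-m_eg(y_n)\int_{t_n}^{t_{n+1}}\theta(z)\,dt\Big]-o(1)\\
&=\frac{\sigma^2}2\,\E\int_{t_n}^{t_{n+1}}\big[g'(y)-\beta(z)g(y)\big]dt-o(1).
\end{align*}
The errors are uniform in $n$. Indeed, the scaled Taylor remainder is at most $C(\zeta_n+\tau_n)^2\min\{1,(\zeta_n+\tau_n)/r\}$, whose mean tends to zero. Sum over $n<N$, divide by $T_r\ge r^3$, and let $r\to\infty$. This gives
\begin{equation}\label{eq:bar}
\E\big[g'(y^*)-\beta(z^*)g(y^*)\big]\le0 .
\end{equation}
The inequality extends to every continuously differentiable $g\ge0$ on $[0,\infty)$ with bounded derivative. To see this, add a small positive constant, multiply by a smooth cutoff on the scale $L$, and mollify. Then let $L\to\infty$, using $\E y^*<\infty$.

\medskip\noindent\textbf{Step 3: balance of the squared residual sizes.}
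Fix $D>0$. Define
\[
\phi(x)=\int_0^x(s\wedge D)\,ds,\qquad \Xi=\sum_{i\text{ present}}\phi(R_i),\qquad
\varrho=\frac1Z\sum_{i\text{ in service}}(R_i\wedge D),
\]
with $\varrho=0$ when $Z=0$. Then $0\le\Xi\le Drm_ey$ and $0\le\varrho\le D$. Between arrivals $\Xi$ decreases at rate $\mu^{(r)}(Z)\varrho$. So $\Xi_n=\Xi(t_n-)$ satisfies
\begin{equation}\label{eq:Xi}
\Xi_{n+1}-\Xi_n=\phi(\zeta_n)-\lambda m\int_{t_n}^{t_{n+1}}\varrho\,dt+O(\tau_n/r).
\end{equation}

Let $\psi\ge0$ be smooth on $[0,\infty)$ and vanish beyond some $L$. In the estimates that follow, constants may depend on $D$ and $\psi$. We claim that
\begin{equation}\label{eq:cross}
\E\big[(\psi(y_{n+1})-\psi(y_n))\,\Xi_n\big]=O(1/r+\E I_n).
\end{equation}
On $\{y_n\le L+1\}$ we have $\Xi_n=O(r)$. There \eqref{eq:lindley} and Taylor's formula give
\[
\big|\E[\psi(y_{n+1})-\psi(y_n)\mid\mathcal F_n]\big|\le C\big(r^{-2}+r^{-1}\E[I_n\mid\mathcal F_n]\big).
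\]
On $\{y_n>L+1\}$ the difference vanishes unless $C\tau_n\ge r(y_n-L)$. That event has conditional probability $O(r^{-2}(y_n-L)^{-2})$, while $\Xi_n=O(ry_n)$. This proves \eqref{eq:cross}.

Combining \eqref{eq:osc}, \eqref{eq:Xi} and \eqref{eq:cross}, we obtain
\[
\E\big[\psi(y_{n+1})\Xi_{n+1}-\psi(y_n)\Xi_n\big]
=\lambda\,\E\int_{t_n}^{t_{n+1}}\psi(y)\big(\E\phi(\zeta)-m\varrho\big)dt+O(1/r+\E I_n).
\]
The left sides have a nonnegative sum over $n<N$, because $\Xi_0=0$. Moreover $\E\phi(\zeta)\le\E\zeta^2/2=mm_e$. Hence
\begin{equation}\label{eq:meanres}
\limsup_{r\to\infty}\avg{\psi(y)(\varrho-m_e)}\le0 .
\end{equation}

\medskip\noindent\textbf{Step 4: proof of \eqref{eq:half}.}
Let $x_D=z\varrho/m_e$. This is the scaled work in service with each residual size truncated at $D$, so $x_D\le y-q\le y$. At every instant,
\[
z+y\,\frac\varrho{m_e}\ge2\sqrt{y\,x_D}\ge2x_D .
\]
Apply \eqref{eq:meanres} to the function $y\psi(y)$. It follows that
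\[
\liminf_{r\to\infty}\avg{\psi(y)(z+y-2x_D)}\ge0 .
\]
By \eqref{eq:resid}, $\avg{y-q-x_D}\to0$ as $D\to\infty$, uniformly in $r$. Thus $\E[\psi(y^*)(z^*-y^*+2q^*)]\ge0$ for every $\psi$ as above. In other words,
\[
\E[z^*\mid y^*]\ge y^*-2\,\E[q^*\mid y^*]\qquad\text{almost surely.}
\]

\medskip\noindent\textbf{Step 5: conclusion.}
Put $k^*=\min\{y^*,\E[z^*\mid y^*]\}$, which lies in $[0,y^*\wedge\bar K]$. Step 4 gives $y^*-k^*\le2\,\E[q^*\mid y^*]$. Since $\beta$ is concave and nonincreasing, $\E[\beta(z^*)\mid y^*]\le\beta(k^*)$.

If $a>1$, let $G$ be the function of Proposition~\ref{prop:cert}. If $a\le1$, let $G(y)=ay/\beta(0)$. This also satisfies \eqref{eq:augmented}, because $k+\frac{ea}2(y-k)\ge ay\ge\beta(k)G(y)$ and $G'=S(0)\ge v_s$. In either case, evaluate \eqref{eq:augmented} at $(y^*,k^*)$ and take expectations:
\begin{align*}
v_s&\le\E\Big[k^*+\frac{ea}2(y^*-k^*)\Big]+\E\big[G'(y^*)-\beta(k^*)G(y^*)\big]\\
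&\le\E[z^*+ea\,q^*]+\E\big[G'(y^*)-\beta(z^*)G(y^*)\big].
\end{align*}
The first term is at most $e\ell$ by \eqref{eq:fatou}, and the second is nonpositive by \eqref{eq:bar}. Hence $\ell\ge v_s/e$.
\end{proof}

\end{document}
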